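\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Triangles of rules for sharing broadcasting revenues in sports leagues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Berganti\~nos and Moreno-Ternero characterized three families of rules for sharing broadcasting revenues, the extended $EC$, $UC$ and $UE$ rules, by combining additivity and anonymity with bounds and order preservation. We derive the three characterizations from one short argument. The rules concerned can be viewed as points of a plane, in which each list of axioms cuts out a triangle with three elementary rules as vertices. The proof is self-contained and covers leagues of at least three teams, with non-negative integer or real audiences. The $EC$ and $UC$ characterizations are proved as stated. The $UE$ characterization is false with the parameter range printed in the arXiv version of their paper, and we prove it with the correct range.
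\end{abstract}

\noindent\textbf{JEL numbers}: C71, D63, Z20.

\noindent\textbf{Keywords}: broadcasting problems, anonymity, additivity, convexity.

\section{Introduction}

A league that sells its broadcasting rights jointly has to decide how much of the proceeds each team deserves. Berganti\~nos and Moreno-Ternero (2020) proposed to base this decision on the audiences of the games, in what is now known as the \textit{broadcasting problem}. Three rules stand out in that model: the \textit{uniform rule}, the \textit{equal-split rule} and \textit{concede-and-divide}. The segments joining them in pairs, called the $EC$, $UC$ and $UE$ rules, were characterized by Berganti\~nos and Moreno-Ternero (2021, 2022). The literature is surveyed in Berganti\~nos and Moreno-Ternero (2026).

This note concerns the main results of Berganti\~nos and Moreno-Ternero (2024), henceforth BM.\footnote{Theorem numbers, and comments on printed statements, refer to arXiv:2303.17897. We have not compared that text with the journal version.} Their Theorems 2, 3 and 4 take \textit{additivity} and \textit{anonymity} as given. The first adds \textit{maximum aspirations} and arrives at the \textit{extended $EC$ rules}. The other two add \textit{home} or \textit{away order preservation}, together with \textit{weak upper bound} or \textit{non-negativity}, and arrive at the \textit{extended $UC$} and \textit{extended $UE$ rules}. The proofs in BM, the only ones we know of, treat the families one at a time. For each, the axioms are verified for arbitrary parameters, case by case, and the award in an arbitrary problem is then rearranged until it matches the formula of the family.

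We show that both computations can be avoided. A rule satisfying any of these lists of axioms is determined by two numbers, the shares of the host and of the visitor in the revenue from one viewer. Each list imposes three inequalities on these numbers, and so confines them to a triangle. Every vertex is one of five rules: the three named above, the rule that pays everything to the host, and the rule that pays everything to the visitor. The axioms are evident at the vertices, and convexity carries them to the whole triangle. Finally, a one-line identity shows that the three formulas of BM are a single formula in these coordinates.

The argument gives somewhat more than the original statements. It identifies the extreme rules for each list of axioms, and it covers real as well as integer audiences. It also exposes a missing inequality in the definition of the extended $UE$ rules. Without that inequality the ``if'' part of Theorem 4 of BM fails (Remark \ref{rem:UE}), so we prove that theorem in corrected form. The same coordinates give the remaining characterizations of BM in a few lines; that of the \textit{generalized split rules} is for integer audiences, and fails for real ones.

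Several ingredients are borrowed. Determining an additive rule from its values on a basis goes back to Shapley (1953). The reduction to two numbers is, in substance, the characterization of additive and anonymous rules by Berganti\~nos and Moreno-Ternero (2023), and we reprove what we need of it. Reading inequalities off a problem with one viewer is also how BM begin. In cooperative games, Hern\'andez-Lamoneda et al.\ (2007) study the space of linear symmetric solutions as a whole, and Casajus and Huettner (2013) characterize a segment of it. What we add is the passage through the vertices and the use of identity (\ref{eq:key}).

Section 2 sets out the model. Section 3 introduces the coordinates and applies them to the well-known families. Section 4 contains the main theorem, and Section 5 concludes.

\section{The model}

The set of teams is $N=\{1,\dots,n\}$, with $n\geq 3$. A \textit{problem} is an $n\times n$ matrix $A$ with zero diagonal, where $a_{ij}$ is the audience of the game in which $i$ hosts $j$. Audiences range either over the non-negative integers or over the non-negative reals. Results hold on both domains unless we say otherwise. We write
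\[
\alpha_i(A)=\sum_{j\in N}(a_{ij}+a_{ji}),\qquad \|A\|=\sum_{i,j\in N}a_{ij},
\]
and note that $\alpha_i(A)\leq\|A\|$. For $i\neq j$, the problem $\one^{ij}$ has a $1$ in position $(i,j)$ and zeros elsewhere.

\subsection{Rules}

A \textbf{rule} $R$ assigns to each problem $A$ a vector $R(A)\in\mathbb{R}^N$ whose entries add up to $\|A\|$. We use five elementary rules. The \textbf{uniform rule}, the \textbf{equal-split rule} and \textbf{concede-and-divide} are
\[
U_i(A)=\frac{\|A\|}{n},\qquad ES_i(A)=\frac{\alpha_i(A)}{2},\qquad
CD_i(A)=\alpha_i(A)-\frac{\|A\|-\alpha_i(A)}{n-2}.
\]
The \textbf{host rule} and the \textbf{visitor rule} are
\[
H_i(A)=\sum_{j\in N}a_{ij},\qquad V_i(A)=\sum_{j\in N}a_{ji}.
\]
The rules $(1-\lambda)H+\lambda V$ are called \textbf{generalized split rules} for $\lambda\in\mathbb{R}$, and \textbf{split rules} for $\lambda\in[0,1]$. The \textbf{$EC$ rules} are the convex combinations of $ES$ and $CD$.

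\subsection{Axioms}

Each axiom below is imposed on all problems and all teams. The first two appear in every characterization.

\medskip
\textbf{Additivity} $(AD)$: $R(A+A')=R(A)+R(A')$.

\textbf{Anonymity} $(AN)$: $R_{\sigma(i)}(A^\sigma)=R_i(A)$ for each permutation $\sigma$ of $N$, where $a^\sigma_{\sigma(i)\sigma(j)}=a_{ij}$.\footnote{BM print the definition of $A^\sigma$ with $\sigma$ and $\sigma^{-1}$ interchanged. The convention here is the one their proofs use.}

\medskip
The next two concern a team that attracts none, or all, of the viewers.

\medskip
\textbf{Null team} $(NT)$: If $\alpha_i(A)=0$, then $R_i(A)=0$.

\textbf{Essential team} $(ET)$: If $\alpha_i(A)=\|A\|$, then $R_i(A)=\alpha_i(A)$.

\medskip
Three axioms bound the awards.

\medskip
\textbf{Maximum aspirations} $(MA)$: $R_i(A)\leq\alpha_i(A)$.

\textbf{Weak upper bound} $(WUB)$: $R_i(A)\leq\|A\|$.

\textbf{Non-negativity} $(NN)$: $R_i(A)\geq0$.

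\medskip
\noindent Clearly $MA$ implies $WUB$. So does $NN$, because awards add up to $\|A\|$.

For the last three axioms, say that $i$ \textit{dominates} $j$ if $a_{ik}\geq a_{jk}$ and $a_{ki}\geq a_{kj}$ for each $k\in N\setminus\{i,j\}$.

\medskip
\textbf{Order preservation} $(OP)$: If $i$ dominates $j$, then $R_i(A)\geq R_j(A)$.

\textbf{Home order preservation} $(HOP)$: The same, required only when $a_{ij}\geq a_{ji}$.

\textbf{Away order preservation} $(AOP)$: The same, required only when $a_{ji}\geq a_{ij}$.

\medskip
\noindent Thus $OP$ is the conjunction of $HOP$ and $AOP$. Every axiom is a system of linear equations or weak linear inequalities in the awards, so every axiom is preserved by convex combinations of rules.

\section{Coordinates and the well-known families of rules}

Call $R$ \textit{linear} if $R(A)=\sum_{j\neq k}a_{jk}R(\one^{jk})$ for each $A$, and let $\cL$ be the set of linear and anonymous rules. This set contains the five elementary rules. It is closed under affine combinations, that is, combinations with real weights adding up to $1$. For $R\in\cL$, put
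\[
x=R_1(\one^{12}),\qquad y=R_2(\one^{12}),\qquad z=R_3(\one^{12}).
\]
We call $(x,y)$ the \textit{coordinates} of $R$. The coordinates of an affine combination of rules are the same combination of their coordinates. For the elementary rules we have
\begin{equation}\label{eq:five}
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|ccccc}
 & H & V & U & ES & CD\\ \hline
x & 1 & 0 & 1/n & 1/2 & 1\\
y & 0 & 1 & 1/n & 1/2 & 1\\
z & 0 & 0 & 1/n & 0 & -1/(n-2)
\end{array}
\end{equation}

\begin{lemma}\label{lem:coord}
$(1)$ An additive rule is linear if audiences are integers, or if it satisfies $WUB$.

$(2)$ Each rule in $\cL$ has $x+y+(n-2)z=1$, and two rules in $\cL$ with the same coordinates are equal.
\end{lemma}

\begin{proof}
$(1)$ By $AD$, we have $R(A)=\sum_{j\neq k}R(a_{jk}\one^{jk})$, and $R(t\one^{jk})=tR(\one^{jk})$ for each integer $t\geq0$. This settles the integer case. For real audiences we use the classical argument for Cauchy's equation (e.g., Acz\'el, 1966). The function $f(t)=t-R_i(t\one^{jk})$ is additive on $[0,\infty)$ and, by $WUB$, non-negative. Hence it is non-decreasing. Additivity gives $f(t)=tf(1)$ for rational $t$, and monotonicity extends this to all $t\geq0$.

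$(2)$ By $AN$, teams $3,\dots,n$ all receive $z$ in $\one^{12}$, which gives the equation. So $(x,y)$ determines $R(\one^{12})$. It then determines each $R(\one^{jk})$ by $AN$, and $R$ by linearity.
\end{proof}

As a first application we obtain Theorem 1 and Corollary 1 of BM. They are not needed in Section 4.

\begin{theorem}\label{thm:known}
The following statements hold:

$(1)$ With integer audiences, $AD$, $AN$ and $NT$ characterize the generalized split rules.

$(2)$ $AD$, $AN$, $NT$ and any one of $MA$, $WUB$, $NN$ characterize the split rules.

$(3)$ $AD$, $AN$ and $ET$ characterize concede-and-divide.
\end{theorem}

\begin{proof}
That these rules satisfy the axioms is immediate from their formulas. Conversely, in $(1)$ and $(2)$, Lemma \ref{lem:coord} gives $R\in\cL$, and $NT$ gives $z=0$. So $R$ has coordinates $(1-y,y)$, and $R=(1-y)H+yV$. In $(2)$, $WUB$ also gives $1-y\leq1$ and $y\leq1$. In $(3)$, $ET$ awards $t$ to both $j$ and $k$ in $t\one^{jk}$, and $AN$ divides the remainder equally among the other teams. So $R$ agrees with $CD$ on these problems and, by $AD$, on all problems.
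\end{proof}

\begin{remark}
Statement $(1)$ fails for real audiences. If $g:\mathbb{R}\to\mathbb{R}$ is additive but not linear, then $R_i(A)=H_i(A)+g(V_i(A)-H_i(A))$ defines a non-linear rule satisfying $AD$, $AN$ and $NT$.
\end{remark}

\section{Characterizations of the extended families of rules}

Let $A^{i0}$ be $A$ with row $i$ set to zero, and let $A^{0i}$ be $A$ with column $i$ set to zero. Given real parameters $x',y'$, write $M=\max\{x',y'\}$ and $m=\min\{x',y'\}$. The \textbf{extended $EC$, $UC$ and $UE$ rules} are given by
\begin{equation}\label{eq:ext}
E_i(A)=
\begin{cases}
B_i(A)-(x'-y')\,CD_i(A^{i0}) & \text{if } x'\geq y',\\
B_i(A)-(y'-x')\,CD_i(A^{0i}) & \text{if } x'\leq y',
\end{cases}
\end{equation}
with the following base rules $B$ and parameter ranges:
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|c|c|l}
 & B & \lambda & \text{Range}\\ \hline
EC & \lambda ES+(1-\lambda)CD & 2-2M & x',y'\in[0,1],\quad x'+y'\geq1\\
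UC & \lambda U+(1-\lambda)CD & \frac{n(1-M)}{n-1} & \frac1n\leq M\leq1,\quad \frac{1-M}{n-1}\leq m\\
UE & \lambda U+(1-\lambda)ES & \frac{n(1-2M)}{n-2} & \frac1n\leq M\leq1,\quad \frac{1-M}{n-1}\leq m\leq 1-M
\end{array}
\]
The first two lines are the definitions of BM. The third is corrected as explained in Remark \ref{rem:UE}.

Our results are organized by the next table. Row 1 corresponds to Theorem 2 of BM, rows 2 and 3 to their Theorem 3, and rows 4 and 5 to their Theorem 4.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{c|l|l|l|l}
 & Axioms & Family & Inequalities & Vertices\\ \hline
1 & $MA$ & extended $EC$ & $1\geq x,\ 1\geq y,\ 0\geq z$ & $V,\ H,\ CD$\\
2 & $HOP$, $WUB$ & extended $UC$, $x'\geq y'$ & $1\geq x\geq y\geq z$ & $U,\ H,\ CD$\\
3 & $AOP$, $WUB$ & extended $UC$, $x'\leq y'$ & $1\geq y\geq x\geq z$ & $U,\ V,\ CD$\\
4 & $HOP$, $NN$ & extended $UE$, $x'\geq y'$ & $x\geq y\geq z\geq0$ & $H,\ ES,\ U$\\
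5 & $AOP$, $NN$ & extended $UE$, $x'\leq y'$ & $y\geq x\geq z\geq0$ & $V,\ ES,\ U$
\end{tabular}
\end{center}

We first translate the definitions into coordinates.

\begin{lemma}\label{lem:ext}
$(1)$ For all real $x',y'$, and each of the three choices of $B$, formula (\ref{eq:ext}) defines the unique rule in $\cL$ with coordinates $(x',y')$.

$(2)$ In each row, the family consists of the rules in $\cL$ that satisfy the inequalities.
\end{lemma}

\begin{proof}
$(1)$ Setting row $i$ to zero lowers $\alpha_i(A)$ by $H_i(A)$ and leaves $\|A\|-\alpha_i(A)$ unchanged. The same holds for column $i$ and $V_i(A)$. Therefore
\begin{equation}\label{eq:key}
CD_i(A^{i0})=CD_i(A)-H_i(A),\qquad CD_i(A^{0i})=CD_i(A)-V_i(A).
\end{equation}
By (\ref{eq:five}), each value of $\lambda$ is the one that gives $B$ the coordinates $(M,M)$. If $x'\geq y'$, then $E=B-(x'-y')(CD-H)$ is an affine combination of rules in $\cL$, with coordinates $(x',x')-(x'-y')(0,1)=(x',y')$. If $x'\leq y'$, replace $H$ by $V$ to get $(y',y')-(y'-x')(1,0)=(x',y')$. Uniqueness follows from Lemma \ref{lem:coord}.

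$(2)$ By $(1)$, we need only compare the ranges with the inequalities, taking $(x,y)=(x',y')$. Since $M+m+(n-2)z=1$, the number $z$ has the sign of $1-M-m$, and $m\geq z$ is equivalent to $m\geq\frac{1-M}{n-1}$. So the ranges imply the inequalities. They are also implied by them, because their remaining conditions are automatic: $x,y\geq0$ follows from $x,y\leq1\leq x+y$; $M\geq\frac1n$ follows from $M\geq m\geq z$; and, in rows 4 and 5, $M\leq1$ follows from $m,z\geq0$.
\end{proof}

We come to the main result.

\begin{theorem}\label{thm:main}
Let $n\geq3$, and let the families be as defined above, with the corrected definition for $UE$. For each of the five rows and each rule $R$, the following statements are equivalent:

$(a)$ $R$ satisfies additivity, anonymity and the axioms of the row.

$(b)$ $R$ belongs to the family of the row.

$(c)$ $R$ is a convex combination of the three vertices of the row.
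\end{theorem}

\begin{proof}
$(a)\Rightarrow(b)$. In every row $WUB$ holds, so $R\in\cL$ by Lemma \ref{lem:coord}. Apply the axioms to $\one^{12}$. There, $MA$ gives $x,y\leq1$ and $z\leq0$; $WUB$ gives $x,y\leq1$; and $NN$ gives $z\geq0$. Moreover, teams 1 and 2 dominate each other, and both dominate team 3. So $HOP$, for the pairs $(1,2)$ and $(2,3)$, gives $x\geq y\geq z$, while $AOP$, for the pairs $(2,1)$ and $(1,3)$, gives $y\geq x\geq z$. The inequalities of the row thus hold, and Lemma \ref{lem:ext} applies.

\smallskip
$(b)\Rightarrow(c)$. By Lemma \ref{lem:ext}, $R\in\cL$ and its coordinates $p$ satisfy the three inequalities of the row. Write these, from left to right, as $\ell_r\geq0$ for $r=1,2,3$, with $\ell_r$ affine in $(x,y)$. Let $p_1,p_2,p_3$ be the coordinates of the vertices, in the order listed. We read from (\ref{eq:five}) that the $r$th vertex satisfies the $r$th inequality strictly and the other two with equality. Hence no $p_r$ is an affine combination of the other two, and we can write $p=t_1p_1+t_2p_2+t_3p_3$ with $t_1+t_2+t_3=1$. Applying $\ell_r$ gives $t_r=\ell_r(p)/\ell_r(p_r)\geq0$. By Lemma \ref{lem:coord}, $R$ is the combination of the vertices with these weights.

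\smallskip
$(c)\Rightarrow(a)$. By convexity it is enough to check the vertices, all of which satisfy $AD$ and $AN$. The rules $H$, $V$, $CD$ satisfy $MA$, and the rules $H$, $V$, $ES$, $U$ satisfy $NN$. So all five satisfy $WUB$. Suppose that $i$ dominates $j$. Then $\alpha_i(A)\geq\alpha_j(A)$, so $U$, $ES$ and $CD$ satisfy both $HOP$ and $AOP$. If also $a_{ij}\geq a_{ji}$, then $H_i(A)\geq H_j(A)$ term by term, so $H$ satisfies $HOP$. If instead $a_{ji}\geq a_{ij}$, then $V_i(A)\geq V_j(A)$ term by term, so $V$ satisfies $AOP$.
\end{proof}

For instance, the weights in row 1 show that the extended $EC$ rule with parameters $x',y'$ is
\[
(1-x')\,V+(1-y')\,H+(x'+y'-1)\,CD,
\]
whichever parameter is larger. The extended $EC$ rules are therefore the mixtures of a split rule with concede-and-divide.

\begin{remark}\label{rem:UE}
The definition of the extended $UE$ rules printed in BM differs from ours in two places. First, the denominator of $\lambda$ is $n-1$. This is a misprint, as their proof uses $n-2$. Second, any $m\in[0,1-M]$ is allowed. With that range, the ``if'' part of their Theorem 4 is false. Take $x'=\frac12$ and $y'=0$, so that $\lambda=0$ with either denominator. By Lemma \ref{lem:ext}(1), this rule has $y=0<\frac{1}{2(n-2)}=z$, and so it violates $HOP$ at $\one^{12}$. Exchanging $x'$ and $y'$ gives a violation of $AOP$. The ``only if'' part, with denominator $n-2$, follows from Theorem \ref{thm:main}, because our range is contained in theirs.
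\end{remark}

Finally, we recover Corollary 2 of BM.

\begin{corollary}
Together with $AD$, $AN$ and $MA$, the axiom $HOP$ characterizes the extended $EC$ rules with $x'\geq y'$, the axiom $AOP$ those with $x'\leq y'$, and the axiom $OP$ the $EC$ rules.
\end{corollary}

\begin{proof}
Let $R$ be a rule of row 1, so that $x,y\in[0,1]$ and $z\leq0$. We saw that $HOP$ forces $x\geq y$. Conversely, if $x\geq y$, then $R$ lies in row 2 and satisfies $HOP$. In the same way, by row 3, $AOP$ holds exactly when $y\geq x$. So $OP$ holds exactly when $x=y$. The common value ranges over $[\frac12,1]$, which gives the segment from $ES$ to $CD$.
\end{proof}

\section{Conclusion}

The extended $EC$, $UC$ and (corrected) $UE$ rules are regions of one plane of rules. The first is a triangle, and each of the others is the union of two triangles, one for each direction of order preservation. To characterize them, it suffices to test the axioms on one problem and to verify them for five rules. The auxiliary problems $A^{i0}$ and $A^{0i}$ can be dropped from the description: by (\ref{eq:key}), their only effect is to shift weight from concede-and-divide to the host rule or the visitor rule.

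\section*{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Acz\'el, J. (1966). \textit{Lectures on Functional Equations and Their Applications}. Academic Press.

Berganti\~nos, G., Moreno-Ternero, J.D. (2020). Sharing the revenues from broadcasting sport events. \textit{Management Science} 66, 2417--2431.

Berganti\~nos, G., Moreno-Ternero, J.D. (2021). Compromising to share the revenues from broadcasting sports leagues. \textit{Journal of Economic Behavior and Organization} 183, 57--74.

Berganti\~nos, G., Moreno-Ternero, J.D. (2022). On the axiomatic approach to sharing the revenues from broadcasting sports leagues. \textit{Social Choice and Welfare} 58, 321--347.

Berganti\~nos, G., Moreno-Ternero, J.D. (2023). Decentralized revenue sharing from broadcasting sports. \textit{Public Choice} 194, 27--44.

Berganti\~nos, G., Moreno-Ternero, J.D. (2024). Anonymity in sharing the revenues from broadcasting sports leagues. \textit{Annals of Operations Research} 336, 1395--1417. arXiv:2303.17897.

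Berganti\~nos, G., Moreno-Ternero, J.D. (2026). The economics of sportscast revenue sharing. arXiv:2601.02039.

Casajus, A., Huettner, F. (2013). Null players, solidarity, and the egalitarian Shapley values. \textit{Journal of Mathematical Economics} 49, 58--61.

Hern\'andez-Lamoneda, L., Ju\'arez, R., S\'anchez-S\'anchez, F. (2007). Dissection of solutions in cooperative game theory using representation techniques. \textit{International Journal of Game Theory} 35, 395--426.

Shapley, L.S. (1953). A value for $n$-person games. In: Kuhn, H.W., Tucker, A.W. (eds.), \textit{Contributions to the Theory of Games II}, 307--317. Princeton University Press.

\endgroup

\end{document}
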